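# Lower bounds for projected tropical low-rank approximation of Coulomb N-body value functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximation of the value function of an $N$-body control problem by a maximum of $r$ basis functions, each being a sum of functions of linear projections of the state. Akian, Gaubert, Liu and Qi proposed these projected classes as an extension of tropical tensor low-rank approximation. We treat identical particles in $\mathbb R^d$, $d\ge2$, with a harmonic trap and a softened Coulomb interaction, in continuous time or with at least two time steps. The factors may be arbitrary Borel functions, and the projections may vary from one basis function to another. Suppose that each basis function uses $q\ge2$ projections of rank at most $Nd-k$, with $k\ge 4dq^2$. We show that accuracy $\varepsilon$ on a box requires $r=\Omega(\varepsilon^{-c(q,d)k})$ as $\varepsilon\to0$, for every horizon and every box. Conversely, $O(\varepsilon^{-k/2})$ basis functions suffice when $q(Nd-k)\ge Nd$. For fixed $q$ and $d$, the exponent is thus proportional to the number of dimensions that each projection discards. For the proposed class of $N$ projections of bounded rank, the exponent remains at least linear in $N$.

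## I. INTRODUCTION

### A. Motivation and Context

Max-plus methods approximate the value function of a deterministic control problem from below by a finite supremum of basis functions [1], [2]. Their cost is governed by the number $r$ of these functions. For quadratic basis functions with a common Hessian, Gaubert, McEneaney and Qu [3] proved that a nondegenerate $C^2$ value function of $n$ variables requires $r$ of order $\varepsilon^{-n/2}$ for accuracy $\varepsilon$. This leads one to look for richer basis functions that remain cheap to store.

For $N$-body systems, with state $x\in(\mathbb R^d)^N$, Akian, Gaubert, Liu and Qi [4] use additively separable basis functions, that is, tropical tensors of rank one. Their algorithm adds one such function per iteration and time step. Under regularity assumptions, it converges at a prescribed initial state and along the optimal trajectory. They also propose, for future study, the more general approximations

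$$\bigvee_{j=1}^r\ \sum_{i=1}^N G_i^j(A_i^jx), \tag{1}$$

where $\vee$ is the pointwise maximum and the $A_i^j$ are low-dimensional linear projections [4, Sec. III-A].

One may hope for a large gain. After diagonalization, every quadratic function is a single term of (1) with projections of rank $d$. Sums of functions of a few agents are also known to approximate value functions with decaying sensitivities [5]. The question addressed here is whether (1) can remove the dependence of the approximation exponent on $N$.

The existing lower bound techniques do not settle this question. In [3], each basis function is accurate only on a small ball. In (1), the factors may oscillate at any scale, and the *contact set* on which a term is accurate has no prescribed shape. For separable functions, exact contact sets are the splitting sets of multi-marginal optimal transport. Pass [6] bounds their dimension by exchanging coordinates between two points, but this exchange is unavailable for general, linearly dependent projections.

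Christ, Li, Tao and Thiele [7] do treat such projections. For suitably nondegenerate polynomials $F$, they bound the measure of $\{|F-\sum_l G_l\circ A_l|\le\varepsilon\}$ by $C\varepsilon^\delta$. Constant functions $G_l$ show that an estimate of this form cannot hold with $\delta>1$. It therefore cannot detect a curse of dimensionality.

### B. Contribution

We prove lower bounds for the Coulomb model used in the experiments of [4], in any dimension $d\ge2$. They hold for every horizon, every nonzero coupling, and every box of initial states.

The main result concerns sums of $q$ Borel functions of projections of corank $k$. For fixed $q\ge2$ and $d$, and for $k\ge4dq^2$, the approximation exponent is at least a constant multiple of $k$ (Theorem 3.1). It is at most $k/2$ when $q$ such projections can span the state space (Proposition 3.1). For the class (1) with projections of rank $p$, we deduce an exponent at least of order $N/(16^pp^4)$, provided $N\ge32p^2+2p$ (Corollary 3.2).

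The proof has two parts. First, we bound the contact sets of a function whose derivative of some order is sufficiently nonsingular. We start from the iterated Cauchy–Schwarz inequality, as used in [7] and in multiparty communication complexity [8]. We then exploit the fact that each term of a tropical approximation is a *minorant*. This makes a characteristic function holomorphic in a half-plane, and it removes the restriction $\delta\le1$.

Second, we show that the $N$-body value function has the required nonsingularity for all projections simultaneously. The pair potential alone need not have it. It comes from the many-body terms created by the dynamics, which we compute far from the origin and carry to every box by analytic continuation.

Section II fixes the model and the algebraic tools. Section III states the bounds and proves the upper ones. Sections IV and V contain the two parts of the lower bound.

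## II. PRELIMINARIES

### A. Optimal control of a Coulomb $N$-body system

Let $n=Nd$, and identify $(\mathbb R^d)^N$ with $\mathbb R^n$. We consider the interaction and the action

$$W(x)=\sum_{i<j}\frac{\kappa}{\sqrt{|x_i-x_j|^2+\eta^2}},$$

$$\mathcal J(\xi)=\int_0^T\frac\mu2|\dot\xi|^2\,dt+\int_{[0,T]}\Big(\frac{k_0}2|\xi|^2+W(\xi)\Big)dm+\frac{k_T}2|\xi(T)|^2 .$$

The following assumption is in force throughout.

**Assumption 2.1.** We have $d\ge2$, $\kappa\ne0$, $T,\mu,\eta>0$ and $k_0,k_T\ge0$. The measure $m$ is either the Lebesgue measure, or $h\sum_{j=0}^{K-1}\delta_{jh}$ with $Kh=T$ and $K\ge2$.

We set
$$\mathcal V(x)=\inf\{\mathcal J(\xi):\xi\in H^1,\ \xi(0)=x\},\qquad v=-\mathcal V .$$
For the second choice of $m$, minimizers are affine between grid times. Then $v$ is the solution at time $0$ of the discrete Bellman equation of [4], with unconstrained controls.

The function $W$ is real analytic, and it is bounded together with each of its derivatives. In particular, the infimum is attained. The formula $\mathcal V(x)=\inf_{\zeta(0)=0}\mathcal J(x+\zeta)$ shows that $v$ is semiconvex.

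### B. Projected tropical low-rank classes

Let $\mathcal C(q,P)$ be the set of functions
$$g(x)=\sum_{l=1}^qG_l(A_lx),$$
where $A_l:\mathbb R^n\to\mathbb R^P$ is linear and $G_l:\mathbb R^P\to\mathbb R\cup\{-\infty\}$ is Borel. The terms of (1), with projections of rank at most $p$, form the class $\mathcal C(N,p)$.

A *box* $X\subset\mathbb R^n$ is a product of compact intervals of positive length. Given $X$, let $r_{q,P}(\varepsilon)$ be the least $r$ for which there are $g^1,\dots,g^r\in\mathcal C(q,P)$ with
$$v-\varepsilon\le\bigvee_{j=1}^rg^j\le v\quad\text{on }X .$$
Allowing errors of both signs only changes $\varepsilon$ by a factor two, since a constant can be subtracted from every $g^j$.

### C. Nonsingular multilinear forms

Let $\Lambda$ be a $Q$-linear form on a product $Z_1\times\dots\times Z_Q$ of finite-dimensional complex spaces. We call $\Lambda$ *$b$-nonsingular* if there are linear maps $\iota_l:\mathbb C^b\to Z_l$, for $l<Q$, such that

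$$\Lambda(\iota_1a_1,\dots,\iota_{Q-1}a_{Q-1},\cdot)\ne0\quad\text{whenever all } a_l\neq0. \tag{2}$$

This condition plays the role that the singular locus plays in Birch's version of Weyl differencing [9]. If a pullback of $\Lambda$ by linear maps, one in each argument, is $b$-nonsingular, then so is $\Lambda$.

**Lemma 2.1.**

(i) The $b$-nonsingular forms are a Zariski open set. For the complexification of a real form, the maps $\iota_l$ can be chosen real.

(ii) Let $\mathcal Z$ be a closed subvariety of a product of Grassmannians, parametrizing subspaces in the first $q$ arguments. The forms whose restriction to every member of $\mathcal Z$ is $b$-nonsingular are a Zariski open set.

(iii) A diagonal form $\sum_{c=1}^B\lambda_c\prod_{l=1}^Qx_{l,c}$, with all $\lambda_c\ne0$, is $b$-nonsingular if $(Q-1)(b-1)<B$.

*Proof.* We use the fact that projection along a projective variety preserves Zariski closed sets. Projecting along $(\mathbb P^{b-1})^{Q-1}$ shows that (2) is an open condition on the pair $(\Lambda,\iota)$. This gives (i), since real points are Zariski dense.

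In affine charts of the Grassmannians, the restricted form depends polynomially on $\Lambda$ and on the subspaces. The pairs with a restriction that is not $b$-nonsingular therefore form a closed set. Projecting it along $\mathcal Z$ gives (ii).

For (iii), let $\iota_l$ evaluate polynomials of degree less than $b$ at $1,\dots,B$. A product of $Q-1$ nonzero such polynomials cannot vanish at all these points. ∎

## III. PROJECTED TROPICAL RANK OF THE $N$-BODY VALUE FUNCTION

### A. The main estimate

**Theorem 3.1.** Let $X$ be a box. Let $q\ge2$, $P\ge1$ and $1\le\nu\le d$ be integers such that $N\nu-P\ge4\nu q^2$. Set
$$Q=2q+\nu^q-1,\qquad \gamma=\frac1{2^QQ^2}\Big\lfloor\frac{N\nu-P}{4\nu q^2}\Big\rfloor .$$
There is $c>0$ such that, for all $r\ge1$ and all $g^1,\dots,g^r\in\mathcal C(q,P)$ bounded above by $v$ on $X$,
$$\int_X\Big(v-\bigvee_{j=1}^rg^j\Big)dx\ \ge\ c\,r^{-1/\gamma}.$$
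In particular, $r_{q,P}(\varepsilon)=\Omega(\varepsilon^{-\gamma})$.

The proof occupies Sections IV and V. The choice $\nu=d$ allows projections of nearly full rank. The choice $\nu=1$ gives a better constant for projections of rank well below $N$.

The matching upper bound applies the semiconvex duality of [1] to some of the variables only.

**Proposition 3.1.** If $n/q\le P<n$, then $r_{q,P}(\varepsilon)=O(\varepsilon^{-(n-P)/2})$ on every box.

*Proof.* Write $x=(u,y)$ with $y\in\mathbb R^k$, $k=n-P$, and correspondingly $X=X'\times X''$. Choose $c$ so that $\psi_u(y)=v(u,y)+\frac c2|y|^2$ is $1$-strongly convex for every $u$. For $\pi\in\mathbb R^k$, put
$$g_\pi(u,y)=\min_{y'\in X''}\big(\psi_u(y')-\pi\cdot y'\big)+\pi\cdot y-\frac c2|y|^2 .$$
Then $g_\pi\le v$ on $X$. The last two terms are separable and $k\le(q-1)P$, so $g_\pi\in\mathcal C(q,P)$.

If $\pi_0$ is a subgradient of $\psi_u$ at $y$, strong convexity gives $v(u,y)-g_\pi(u,y)\le\frac12|\pi-\pi_0|^2$. These subgradients lie in a bounded set. It suffices to let $\pi$ range over a $\sqrt\varepsilon$-net of that set. ∎

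Taking $\nu=d$ in Theorem 3.1 now gives the order of the exponent.

**Corollary 3.1.** For every $q\ge2$ and $d\ge2$, there is $c(q,d)>0$ such that, on every box and whenever $n/q\le P\le n-4dq^2$,
$$c(q,d)(n-P)\le\liminf_{\varepsilon\to0}\frac{\log r_{q,P}(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log r_{q,P}(\varepsilon)}{\log(1/\varepsilon)}\le\frac{n-P}2 .$$

**Remark 3.1.** Split the particles into three nearly equal groups. Every pair lies in the union of two groups, so $-W\in\mathcal C(3,d\lceil2N/3\rceil)$. The value function with a single time step also belongs to this class, and so has rank one. By Corollary 3.1, two time steps already raise its exponent to order $N$. The hypothesis $K\ge2$ is therefore necessary.

### B. Low-dimensional projections

**Corollary 3.2.** Let $p\ge1$ and $N\ge32p^2+2p$. On every box,
$$r_{N,p}(\varepsilon)=\Omega(\varepsilon^{-\gamma_p}),\qquad\gamma_p=\frac1{16^{p+1}p^2}\Big\lfloor\frac{N-2p}{32p^2}\Big\rfloor .$$

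*Proof.* Collect the $N$ summands into $2p$ groups of size at most $\lceil N/(2p)\rceil$. This shows that $\mathcal C(N,p)\subset\mathcal C(2p,P)$ with $P\le N/2+p$. Apply Theorem 3.1 with $\nu=1$, $q=2p$ and $Q=4p$. ∎

Consequently, any extension of the algorithm of [4] that adds one function of $\mathcal C(N,p)$ per iteration and time step needs $\Omega(\varepsilon^{-\gamma_p})$ iterations to reach accuracy $\varepsilon$ on a neighborhood of the initial state. This holds however small the neighborhood is.

Projections do improve the constant in the exponent. By Lemma 5.1 below, every box contains a box to which the next statement applies.

**Proposition 3.2.** Suppose that $v$ is smooth near the box $X$.

(i) We have $r_{N,d}(\varepsilon)=O(\varepsilon^{-n/3})$.

(ii) If $2k\le n$, $\ell$ divides $k$, and $q=\binom{2\ell}{\ell}$, then $r_{q,n-k}(\varepsilon)=O(\varepsilon^{-2k/(\ell+1)})$.

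*Proof.* (i) For $a\in X$, let $(o_j)$ be an orthonormal eigenbasis of $D^2v(a)$. Subtract $C\sum_j|o_j\cdot(x-a)|^3$ from the Taylor polynomial of degree two at $a$. For $C$ large, this is a minorant of $v$ on $X$, with error $O(|x-a|^3)$. It is a sum of $n$ functions of one linear form, so it belongs to $\mathcal C(N,d)$. Let $a$ range over an $\varepsilon^{1/3}$-net.

(ii) Write $x=(u,y)$ with $y\in\mathbb R^{2k}$, and split $y$ into $2\ell$ equal blocks. Expand $v$ in $y$ to degree $\ell$ at a point $a$, and subtract $C\sum_j|y_j-a_j|^{\ell+1}$. This is a minorant with error $O(|y-a|^{\ell+1})$. Each of its terms omits at least $\ell$ blocks, so it belongs to $\mathcal C(q,n-k)$. Let $a$ range over an $\varepsilon^{1/(\ell+1)}$-net. ∎

**Remark 3.2.** By (ii), the constant $c(q,d)$ must tend to zero with $q$, at least like $1/\log q$. Our constant decays much faster, and we do not determine its true size. The prefactor $c$ in Theorem 3.1 depends on $N$, on the model and on the box. The results thus describe the limit $\varepsilon\to0$ and give no useful numerical bound for the instances of [4]. They also do not concern accuracy at a single initial state.

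## IV. CONTACT SETS OF PROJECTED MINORANTS

From now on, $q,P,\nu,Q$ are as in Theorem 3.1. We put
$$k=N\nu-P,\qquad B=\Big\lfloor\frac k{4\nu q^2}\Big\rfloor,\qquad b=\Big\lceil\frac B{Q-1}\Big\rceil,\qquad s=Q-2q=\nu^q-1 .$$
Then $(Q-1)(b-1)<B$, and
$$\beta:=2^Q(Q+1)\gamma=\frac{B(Q+1)}{Q^2}<b .$$

Let $E=\mathbb C^\nu\times\{0\}\subset\mathbb C^d$. We call a $Q$-linear form on $\mathbb C^n$ *regular* if it is $b$-nonsingular on
$$Z_1\times\dots\times Z_q\times(\mathbb C^n)^{Q-q}$$
for all $k$-dimensional subspaces $Z_1,\dots,Z_q$ of $E^N$. Real forms are identified with their complexifications. By Lemma 2.1(ii), regularity is a Zariski open condition. It is invariant under multiplication by a nonzero scalar.

**Theorem 4.1.** Let $F:X\to\mathbb R$ be of class $C^{Q+1}$ near an interior point $x_0$, and suppose that $D^QF(x_0)$ is regular. There are a ball $\mathcal B\subset X$ and a constant $C$ such that
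$$\operatorname{vol}\{x\in\mathcal B:\ g(x)\ge F(x)-\varepsilon\}\le C\varepsilon^\gamma$$
for every $\varepsilon>0$ and every $g\in\mathcal C(q,P)$ satisfying $g\le F$ on $X$.

*Proof.* We may assume that $\varepsilon$ is small. All constants below are independent of $g$ and $\varepsilon$.

*Step 1: choice of subspaces.* Choose a small closed ball $\mathcal B$ around $x_0$ on which $D^QF$ is regular. Let $a\in\mathcal B$, and let $Z_1,\dots,Z_q$ be real $k$-dimensional subspaces of $(\mathbb R^\nu\times\{0\})^N$. By Lemma 2.1(i), there are real $b$-dimensional subspaces $V_1,\dots,V_{Q-1}$ of $\mathbb R^n$, with $V_l\subset Z_l$ for $l\le q$, such that

$$\big\|D^QF(a)[h_1,\dots,h_{Q-1},\cdot]\big\|\ge c_0\prod_{l<Q}|h_l|\qquad(h_l\in V_l) \tag{3}$$

for some $c_0>0$. For nearby $(a',Z')$, project $V_l$ orthogonally on $Z'_l$. Then (3) persists with $c_0/2$. By compactness, a single $c_0$ works for all $(a,Z)$.

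Write $g=\sum_lG_l\circ A_l$. The kernel of $A_l$ meets $(\mathbb R^\nu\times\{0\})^N$ in dimension at least $k$. We can thus arrange that $V_l\subset\ker A_l$ for $l\le q$.

*Step 2: localization.* Fix $a\in\mathcal B$ and put $\delta=\varepsilon^{1/(Q+1)}$. Let $h_1,\dots,h_Q$ be independent random vectors. For $l<Q$, the vector $h_l$ is uniform in the unit ball of $V_l$. The vector $h_Q$ has a fixed smooth, compactly supported density $\chi$ on $\mathbb R^n$, positive on the closed ball of radius $Q$. The point
$$x=a+\delta(h_1+\dots+h_Q)$$
lies in $X$, and its density is at least $c_1\delta^{-n}$ on the ball of center $a$ and radius $\delta$.

Let $\Pi$ be the Taylor polynomial of $F$ of degree $Q$ at $a$. Then $|F(x)-\Pi(x)|\le C_0\varepsilon$. Define
$$Y=C_0+\frac{\Pi(x)-g(x)}\varepsilon .$$
Since $g\le F$, we have $Y\in[0,+\infty]$. Moreover, $g(x)\ge F(x)-\varepsilon$ implies $Y\le2C_0+1$.

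*Step 3: oscillation.* Set
$$\phi(z)=\mathbb E\big[e^{\mathrm izY}\mathbf 1_{Y<\infty}\big],\qquad \operatorname{Im}z\ge0 .$$
Expand $\Pi(x)$ in $h_1,\dots,h_Q$. Apart from $\delta^QD^QF(a)[h_1,\dots,h_Q]$, every term omits some $h_l$. The function $G_l(A_lx)$ also omits $h_l$. Hence, for real $\lambda$,
$$\phi(\lambda)=\mathbb E\Big[e^{\mathrm i\lambda\delta^{-1}D^QF(a)[h_1,\dots,h_Q]}\prod_{l=1}^Qf_l\Big],$$
where $|f_l|\le1$ and $f_l$ does not depend on $h_l$. For $l\le q$, the factor $f_l$ includes the indicator of $G_l>-\infty$.

Apply the Cauchy–Schwarz inequality in the variables other than $h_1$. This removes $f_1$ and replaces $h_1$ in the phase by $h_1-h_1'$, where $h'_1$ is an independent copy. The remaining factors keep their two properties. After $Q$ such steps, as in [8], we obtain
$$|\phi(\lambda)|^{2^Q}\le\mathbb E\,e^{\mathrm i\lambda\delta^{-1}D^QF(a)[h_1-h'_1,\dots,h_Q-h'_Q]} .$$
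Integrating over $h_Q$ and $h'_Q$ produces $|\hat\chi(\omega)|^2$, where $\omega=\lambda\delta^{-1}D^QF(a)[h_1-h_1',\dots,h_{Q-1}-h'_{Q-1},\cdot]$. Since $|\hat\chi(\omega)|^2\le C|\omega|^{-\beta}$, inequality (3) gives
$$|\phi(\lambda)|^{2^Q}\le C\Big(\frac\delta{|\lambda|}\Big)^{\beta}\prod_{l<Q}\mathbb E\,|h_l-h'_l|^{-\beta}.$$
Each expectation is finite, because $h_l-h'_l$ has a bounded density in dimension $b>\beta$. With $\gamma'=(Q+1)\gamma$, we conclude that

$$|\lambda|^{\gamma'}|\phi(\lambda)|\le C\varepsilon^\gamma\qquad(\lambda\in\mathbb R). \tag{4}$$

*Step 4: the minorant property.* Because $Y\ge0$, the function $\phi$ is continuous and bounded by one on the closed upper half-plane, and holomorphic in its interior. Thus $z^{\gamma'}\phi(z)$ has polynomial growth there. By the Phragmén–Lindelöf theorem, the bound (4) extends from the real axis to the half-plane. At $z=\mathrm i$, it reads
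$$\mathbb E\,e^{-Y}\le C\varepsilon^\gamma .$$
Hence $\mathbb P(Y\le2C_0+1)\le C\varepsilon^\gamma$. The contact set therefore meets the ball of center $a$ and radius $\delta$ in volume at most $C\delta^n\varepsilon^\gamma$. Cover $\mathcal B$ by $O(\delta^{-n})$ such balls. ∎

## V. REGULARITY OF THE DERIVATIVES OF THE $N$-BODY VALUE FUNCTION

It remains to find, in every box, a point near which $v$ is smooth and at which $D^Qv$ is regular.

### A. Reduction to a single extremal

An *extremal* is a critical point of $\mathcal J$ among paths with the same initial state. Extremals are characterized by

$$\mu\dot\xi(t)=-k_T\xi(T)-\int_{(t,T]}\big(k_0\xi+\nabla W(\xi)\big)\,dm . \tag{5}$$

Given the terminal state $z$, this is either a differential equation with an analytic, globally Lipschitz right-hand side, or an explicit backward recursion. The initial state $\mathsf X(z)$ and the action $\mathsf S(z)$ are thus real analytic on all of $\mathbb R^n$, and
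$$\mathcal V(x)=\min\{\mathsf S(z):\mathsf X(z)=x\}.$$

When $W$ is replaced by zero, the extremal from $x$ is $\rho(t)x$, with $\rho(0)=1$. Solving (5) backward shows that $\rho>0$ on $[0,T]$. Since $\nabla W$ is bounded, $\mathsf X(z)=z/\rho(T)+O(1)$, so $\mathsf X$ is proper.

At a point $z$ where $D\mathsf X(z)$ is invertible, we use the local inverse of $\mathsf X$ to define
$$\Lambda(z)=D^Q(\mathsf S\circ\mathsf X^{-1})(\mathsf X(z)).$$

**Lemma 5.1.** Every box contains a nonempty open set on which $\mathcal V$ is analytic. If $\Lambda(z_1)$ is regular for some $z_1$, then this open set contains a point at which $D^Q\mathcal V$ is regular.

*Proof.* By Sard's theorem, the interior of the box contains a regular value of $\mathsf X$. By properness, near this value $\mathsf X$ has finitely many analytic inverse branches, and $\mathcal V$ is the minimum of the corresponding actions. A finite closed cover of an open set has a member with nonempty interior. So $\mathcal V=\mathsf S\circ\zeta$ on some nonempty open set $U$, for a single branch $\zeta$.

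Let $\Delta=\det D\mathsf X$. By the chain rule, $\Delta^M\Lambda$ extends analytically to $\mathbb R^n$ for some integer $M$. Choose a polynomial $\mathcal P$ that vanishes on all nonregular forms but not at $\Delta(z_1)^M\Lambda(z_1)$. The analytic function $\mathcal P(\Delta^M\Lambda)$ is not identically zero on $\mathbb R^n$. It therefore cannot vanish on the whole open set $\zeta(U)$. ∎

The extremal ending at $z_1$ need not be a minimizer, and it may lie far from the box. We shall take it in the region where all particles are far apart.

### B. The connected $q$-body term

Let $\Omega_j$ be the set of configurations of $j$ distinct points in $\mathbb R^d$. It is connected, since $d\ge2$. Write $w(z)=1/|z|$ for $z\in\mathbb R^d\setminus\{0\}$. We introduce independent couplings by replacing $W$ with
$$W_{\theta,\sigma}(x)=\sum_{i<j}\theta_{ij}\big(|x_i-x_j|^2+\sigma\big)^{-1/2}.$$
An extremal from $y$ is then a solution of

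$$\xi(t)=\rho(t)y-\int\mathcal G(t,t')\,\nabla W_{\theta,\sigma}(\xi(t'))\,dm(t'). \tag{6}$$

Here $\mathcal G(t,t')=\rho_0(\min(t,t'))\,\rho(\max(t,t'))$ is the Green function of the problem without interaction. The function $\rho_0$ solves the free equation of motion with $\rho_0(0)=0$ and $\mu\dot\rho_0(0)=1$. In particular, $\mathcal G>0$ on $(0,T]^2$.

For $y\in\Omega_N$, the path $\rho y$ has no collision. By the analytic implicit function theorem in $C([0,T];\mathbb R^n)$, equation (6) has a unique solution near this path when $(\theta,\sigma)$ is small. This solution and its action $\mathcal S(y,\theta,\sigma)$ are analytic in all their arguments.

Let $\mathcal A$ be the complex span of the functions
$$\prod_{\{i,j\}\in H}\partial^{\alpha_{ij}}w(y_i-y_j),\qquad y\in\Omega_q,$$
where $H$ is a spanning tree on $\{1,\dots,q\}$ and the $\alpha_{ij}$ are multi-indices. This space is stable under differentiation, and its elements are translation invariant. The next lemma rests on the classical expansion of a critical value over trees.

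**Lemma 5.2.** There is a nonzero $\Psi\in\mathcal A$, homogeneous of degree $5-3q$, with the following property. Let $i_1,\dots,i_q$ be distinct particles, and let $\mathcal D$ be a product of partial derivatives in $y$ that involves each of them. If all couplings equal $\theta_0\ne0$, then, for $y\in\Omega_N$,
$$\theta_0^{1-q}\,\mathcal D\mathcal S(y,\theta,\sigma)\longrightarrow\mathcal D\big[\Psi(y_{i_1},\dots,y_{i_q})\big]\quad\text{as }(\theta_0,\sigma)\to0 .$$

*Proof.* *The expansion.* Expand $\mathcal S$ in powers of the $\theta_{ij}$. To each monomial, associate the graph formed by the pairs that occur in it. If all other couplings are set to zero, the system splits along the components of this graph, and $\mathcal S$ is the sum of their actions.

The coefficient of a nonconstant monomial therefore vanishes unless its graph is connected, and it depends only on the particles of that graph. The constant coefficient is separable.

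It follows that $\mathcal D$ annihilates every coefficient except those whose graph is connected and contains $i_1,\dots,i_q$. The remaining monomials have degree at least $q-1$. Equality holds exactly for the spanning trees on these $q$ particles. The limit thus holds with $\Psi=\sum_H\Psi_H$, where $\Psi_H$ is the coefficient of $\prod_{\{i,j\}\in H}\theta_{ij}$ in the $q$-particle system at $\sigma=0$.

Since $\xi$ is critical, at $\sigma=0$ we have

$$\frac{\partial\mathcal S}{\partial\theta_{ij}}=\int w(\xi_i-\xi_j)\,dm . \tag{7}$$

Iterate (6) and expand around $\rho y$. Each factor $\theta_{ij}$ comes with exactly one factor
$$\partial^\alpha w\big(\rho(t)(y_i-y_j)\big)=\rho(t)^{-1-|\alpha|}\,\partial^\alpha w(y_i-y_j),$$
and the time integrals give constants. So $\Psi_H$ is a real linear combination of the generators of $\mathcal A$ associated with $H$. The scaling identity $\mathcal S(Ry,R^3\theta,0)=R^2\mathcal S(y,\theta,0)$ gives the degree $2-3(q-1)$.

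*Different trees cannot cancel.* Each $\Psi_H$ is a rational function of $y$ times $\prod_{\{i,j\}\in H}|y_i-y_j|$. As $d\ge2$, the polynomials $|y_i-y_j|^2$ are irreducible over $\mathbb R$ and pairwise nonproportional. No product of a nonempty subfamily is a square in $\mathbb R(y)$. By Kummer theory, the products of their square roots are linearly independent over $\mathbb R(y)$. It thus suffices to find one tree with $\Psi_H\ne0$.

*The path.* Let $H$ be the path $1,2,\dots,q$, and write $z_j=y_j-y_{j+1}$. For $q=2$, (7) shows that $\Psi_H$ is a positive multiple of $w(z_1)$.

Let $q\ge3$. Consider the system whose only nonzero couplings are $\theta_{j,j+1},\dots,\theta_{q-1,q}$, and let $\varphi_j(t)$ be the coefficient of their product in $\xi_j(t)$. In this system, $\xi_j-\rho y_j$ is divisible by $\theta_{j,j+1}$. Only its first power can therefore contribute to a squarefree monomial. From (6) and (7), we get
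$$\varphi_{q-1}=-\int\mathcal G(\cdot,t)\nabla w(\rho z_{q-1})\,dm,$$
$$\varphi_j=\int\mathcal G(\cdot,t)\,D^2w(\rho z_j)\,\varphi_{j+1}\,dm\quad(2\le j\le q-2),$$
$$\Psi_H=-\int\nabla w(\rho z_1)\cdot\varphi_2\,dm .$$
Since $\rho>0$, $\mathcal G>0$ on $(0,T]^2$, and $m((0,T])>0$, this yields
$$\Psi_H=C\,\nabla w(z_1)^{\top}D^2w(z_2)\cdots D^2w(z_{q-2})\,\nabla w(z_{q-1}),\qquad C>0 .$$
At a collinear configuration, both gradients are nonzero and parallel to the line. The direction of the line is an eigenvector of every Hessian, with nonzero eigenvalue. Hence $\Psi_H\ne0$. ∎

Let $\mathbf e$ be the first basis vector of $\mathbb R^d$. Denote by $\partial_{l,\omega}$ the derivative with respect to $y_l$ in the direction $\omega\in\mathbb C^d$. For $\boldsymbol\omega=(\omega_1,\dots,\omega_q)\in E^q$, set
$$f_{\boldsymbol\omega}=\Big(\prod_{l=1}^q\partial_{l,\mathbf e}\,\partial_{l,\omega_l}\Big)\Psi .$$

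**Lemma 5.3.** There is $a\in\Omega_q$ such that $D^sf_{\boldsymbol\omega}(a)\ne0$ whenever all $\omega_l\in E$ are nonzero.

*Proof.* We first show that $\partial_{l,\omega}$ is injective on $\mathcal A$ for $\omega\ne0$. Suppose that $f\in\mathcal A$ is nonzero and $\partial_{l,\omega}f=0$. Choose $y\in\Omega_q$ with $f(y)\ne0$ and $\omega\cdot(y_l-y_j)\ne0$ for all $j\ne l$, where the dot is the complex bilinear product. Replace $y_l$ by $y_l+\tau\omega$. The resulting germ in $\tau\in\mathbb C$ is constant.

The polynomials $(y_l-y_j+\tau\omega)\cdot(y_l-y_j+\tau\omega)$ have degree one or two in $\tau$. Continue the germ along a ray that avoids their zeros. The derivative $\partial^\alpha w(z)$ is a polynomial of degree $|\alpha|$ times $(z\cdot z)^{-|\alpha|-1/2}$. Every factor involving particle $l$ is therefore $O(|\tau|^{-1/2})$ along the ray. Each spanning tree has such a factor, so the germ tends to zero. This contradicts $f(y)\neq0$.

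It follows that $f_{\boldsymbol\omega}\ne0$ when all $\omega_l$ are nonzero. By multilinearity, these functions span a space of dimension $D\le\nu^q=s+1$. We use the generalized Wronskian criterion [10]: for linearly independent analytic functions $f_1,\dots,f_D$, there are multi-indices with $|\alpha_i|\le D-1$ such that $\det(\partial^{\alpha_i}f_j)$ is not identically zero. Apply it to a basis, and choose $a$ where the determinant does not vanish. Each nonzero $f_{\boldsymbol\omega}$ then has a nonzero derivative of some order $j\le s$ at $a$.

Finally, $f_{\boldsymbol\omega}$ is homogeneous of degree $5-5q<0$. Euler's identity gives
$$D^{j+1}f_{\boldsymbol\omega}(a)[a,\cdot]=(5-5q-j)\,D^jf_{\boldsymbol\omega}(a).$$
Nonvanishing therefore propagates from order $j$ to order $s$. ∎

### C. Many copies of the connected term

A *labelling* is an injective map $i:\{1,\dots,q\}\times\{1,\dots,B\}\to\{1,\dots,N\}$. For $\mathbf c\in\{1,\dots,B\}^q$ and $y\in(\mathbb C^d)^N$, write $y_{\mathbf c}=(y_{i(1,c_1)},\dots,y_{i(q,c_q)})$.

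For $y\in\Omega_N$, we define a $Q$-linear form $\Theta^i_y$ on $(E^B)^q\times(\mathbb C^B)^q\times(\mathbb C^n)^s$ by
$$\Theta_y^i(\omega,\lambda,u)=\sum_{\mathbf c}\Big(\prod_{l=1}^q\lambda_{l,c_l}\Big)\,D^sf_{(\omega_{1,c_1},\dots,\omega_{q,c_q})}(y_{\mathbf c})\big[(u_1)_{\mathbf c},\dots,(u_s)_{\mathbf c}\big].$$

**Lemma 5.4.** There is $y\in\Omega_N$ with the following property. For every labelling $i$ and all complex lines $L_{l,c}\subset E$ through the origin, the form $\Theta_y^i$ is $b$-nonsingular after its $l$-th argument is restricted to $L_{l,1}\times\dots\times L_{l,B}$, for each $l\le q$.

*Proof.* Fix $i$. By Lemma 2.1(ii), the required property says that $\Theta^i_y$ belongs to a Zariski open set $\mathcal O$. The form is analytic in $y$, and $\Omega_N$ is connected. If the property holds for one $y$, it therefore holds on a dense open set. As there are finitely many labellings, we may choose a different $y$ for each.

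Take $y_{i(l,c)}=a_l+Mc\,\mathbf e$, with $a$ from Lemma 5.3, and place the other particles at arbitrary distinct positions. Let $M\to\infty$. If $\mathbf c$ is not constant, every spanning tree has an edge whose length tends to infinity, while all lengths stay bounded below. The corresponding summand tends to zero. If $\mathbf c$ is constant, then $y_{\mathbf c}$ is a translate of $a$, and the summand does not depend on $M$. Thus $\Theta^i_y$ tends to the sum $\Theta_\infty$ of its $B$ diagonal summands.

Given the lines, choose generators $\omega_{l,c}$. A nonzero symmetric form is nonzero on some repeated vector. By Lemma 5.3, for each $c$ there is therefore a vector $u^c$, supported on the particles $i(\cdot,c)$, with
$$D^sf_{(\omega_{1,c},\dots,\omega_{q,c})}(a)[u^c,\dots,u^c]\ne0 .$$
Restrict the first $q$ arguments of $\Theta_\infty$ to the given lines, and the last $s$ to the span of $u^1,\dots,u^B$. The result is a diagonal form with $B$ nonzero coefficients. By Lemma 2.1(iii), $\Theta_\infty\in\mathcal O$. Hence $\Theta^i_y\in\mathcal O$ for large $M$. ∎

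The next lemma connects these forms with arbitrary subspaces.

**Lemma 5.5.** Let $Z_1,\dots,Z_q\subset E^N$ have dimension $k$. There are a labelling $i$ and vectors $h_{l,c}\in Z_l$ such that $h_{l,c}$ is nonzero at particle $i(l,c)$ and vanishes at every other labelled particle.

*Proof.* For each $l$, choose $k$ scalar coordinates of $E^N$ that form a coordinate system on $Z_l$. Make $2B$ uniform draws among them, all $2qB$ draws being independent. Call a draw for $l$ *successful* if some vector of $Z_l$ is nonzero in the drawn coordinate and vanishes at the particles of all other draws.

Condition on the other draws. The vectors of $Z_l$ that vanish at their particles form a subspace of dimension at least $k-2\nu qB$. At least that many of the $k$ coordinates are not identically zero on this subspace. A draw therefore fails with probability at most $2\nu qB/k$.

The expected total number of failures is at most $4\nu q^2B^2/k\le B$. In some outcome, there are thus at least $B$ successful draws for each $l$. Successful draws belong to distinct particles, so they give the required labelling. ∎

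### D. Proof of the main estimate

**Proposition 5.1.** There is $z_1$ such that $D\mathsf X(z_1)$ is invertible and $\Lambda(z_1)$ is regular.

*Proof.* Take $y$ from Lemma 5.4. Under the substitution $\xi=R\tilde\xi$, the action $\mathcal J$ becomes $R^2$ times the action with all couplings equal to $\theta_0=\kappa R^{-3}$ and with $\sigma=\eta^2R^{-2}$.

For large $R$, equation (6) thus provides extremals of the original problem that depend analytically on their initial state near $Ry$. Their terminal states give a local right inverse of $\mathsf X$. So $D\mathsf X$ is invertible at the terminal state $z_R$ of the extremal from $Ry$, and
$$\Lambda(z_R)=R^{2-Q}D_y^Q\mathcal S(y,\theta,\sigma).$$

Suppose that $\Lambda(z_R)$ is not regular along a sequence $R\to\infty$, and let $Z_1^R,\dots,Z_q^R$ be subspaces on which it fails to be $b$-nonsingular. Passing to a subsequence, we may assume that $Z_l^R\to Z_l$. Apply Lemma 5.5 to the limits, and choose $h^R_{l,c}\in Z^R_l$ converging to $h_{l,c}$. Let $\omega_{l,c}\ne0$ be the component of $h_{l,c}$ at particle $i(l,c)$.

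Write $\mathbf e_j\in\mathbb R^n$ for the vector $\mathbf e$ placed at particle $j$. For each $l\le q$, pull back $\theta_0^{1-q}D^Q_y\mathcal S$ in its arguments $l$ and $q+l$ by the maps
$$\alpha_l\mapsto\sum_c\alpha_{l,c}h^R_{l,c},\qquad\lambda_l\mapsto\sum_c\lambda_{l,c}\,\mathbf e_{i(l,c)}\qquad(\alpha_l,\lambda_l\in\mathbb C^B).$$
The last $s$ arguments are left unchanged.

Expand the pullback in the $\lambda_l$. The term indexed by $\mathbf c$ contains a derivative in each of the $q$ distinct particles $i(l,c_l)$. By Lemma 5.2, it converges to the corresponding derivative of $\Psi(y_{\mathbf c})$, which depends on these particles only. Among them, the vector $\sum_c\alpha_{l,c}h_{l,c}$ equals $\alpha_{l,c_l}\omega_{l,c_l}$ at the $l$-th particle and vanishes at the others.

The pullbacks therefore converge to the restriction of $\Theta^i_y$ to the lines $L_{l,c}=\mathbb C\omega_{l,c}$. This restriction is $b$-nonsingular by Lemma 5.4. By Lemma 2.1(i), so are the pullbacks for large $R$. This contradicts the choice of the $Z_l^R$. ∎

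*Proof of Theorem 3.1.* By Proposition 5.1 and Lemma 5.1, the box $X$ has an interior point near which $v$ is analytic and at which $D^Qv$ is regular. Let $\mathcal B$ and $C$ be given by Theorem 4.1 for $F=v$. Choose $\varepsilon$ so that $rC\varepsilon^\gamma=\frac12\operatorname{vol}\mathcal B$.

The $r$ contact sets cover at most half of $\mathcal B$. On the rest of $\mathcal B$, we have $v-\bigvee_jg^j>\varepsilon$. This difference is nonnegative on $X$, so
$$\int_X\Big(v-\bigvee_{j=1}^rg^j\Big)dx\ge\frac\varepsilon2\operatorname{vol}\mathcal B=c\,r^{-1/\gamma}.\qquad∎$$
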